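\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{ReLU Approximation of Smooth Functions:\\ the Exact Depth Threshold and the Effect of Large Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

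\begin{abstract}
This paper determines the uniform approximation error of ReLU networks of width $N$ and depth $L$ for functions of smoothness $s>0$ on $[0,1]^d$, with no requirement that the architecture be large in terms of $s$. We first show that one hidden layer of width $\cO(N)$ evaluates polynomials in base-$N$ digits exactly, and that one more layer repairs the errors near cell boundaries. From this we obtain the error $\cO\big((N^2L^2\ln N)^{-s/d}+N^{-2L}\big)$ for all $L\ge5$ and $N\ge d+N_*$, where $N_*$ is an absolute constant. For $s\ge 4d$, the least depth attaining the optimal rate in the width is therefore exactly $\lfloor s/d\rfloor+1$. We also prove a matching lower bound, at every depth, for parameters as large as $\exp(N^{\cO(1)})$. Such a bound was known for parameters of size $N^{\cO(1)}$.
\end{abstract}

\section{Introduction}

A fully connected network is specified by its width and its depth, so a basic task of approximation theory is to express the best attainable error through these two numbers. For smooth functions and the rectified linear unit (ReLU), the existing sharp results have two restrictions. The upper bounds apply only after the width and depth exceed thresholds depending on the smoothness and the dimension. The matching lower bounds for very deep networks of growing width apply only to parameters of moderate size. This paper addresses both restrictions.

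\subsection{Main result}

Let $\NN(N,L,B)$ be the set of functions implemented by ReLU networks with at most $L$ hidden layers, at most $N$ neurons in each, and all parameters (weights and biases) bounded by $B$ in absolute value. We allow $B=\infty$. With $\cH^s$ the H\"older space defined in Section~\ref{sec:notation}, put
\[
\cE(N,L,B):=\sup_{\|f\|_{\cH^s([0,1]^d)}\le1}\ \inf_{\phi\in\NN(N,L,B)}\|f-\phi\|_{L^\infty([0,1]^d)}.
\]
For integer $s$, the unit ball of $\cH^s$ contains that of $C^s$.

Lu, Shen, Yang, and Zhang \cite{LSYZ} approximated $C^s$ functions with error $\cO\big((NL/(\ln N\ln L))^{-2s/d}\big)$ when $N\ge17s^{d+1}3^{d+2}d$ and $L\ge108s^2+2d$. Yang \cite{Yang} removed the logarithms for sufficiently large $N$ and $L$, and asked how large they have to be. The best result to date is due to Nagler \cite{Nagler}, who obtained $\cO\big((N^2L^2\ln N)^{-s/d}\big)$ when $N$ and $L$ exceed a constant depending on $s$ and $d$. In the following theorem the thresholds do not depend on $s$, and the depth threshold does not depend on $d$ either.

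\begin{theorem}\label{thm:main}
There is an absolute constant $N_*$ with the following property. For any $s>0$ and $d\in\N^+$, there exist $C,\kappa\ge1$, depending only on $s$ and $d$, such that
\[
\cE(N,L,N^\kappa)\le C\Big[(N^2L^2\ln N)^{-s/d}+N^{-2L}\Big]
\quad\text{for all } N\ge d+N_* \text{ and } L\ge5 .
\]
\end{theorem}

The first term is known to be optimal when $B\le N^{\cO(1)}$, by metric entropy \cite{OB,Nagler}. It is also optimal when $L\le N^{\cO(1)}$ or $N=\cO(1)$, by VC-dimension \cite{BHLM}. Nagler \cite{Nagler} asks whether large parameters can improve it when $\ln L\gg\ln N\gg1$. Our second theorem shows that parameters up to $\exp(N^{\cO(1)})$ cannot: the factor $\ln(NB)$ given by metric entropy may be replaced with $\ln(N\ln B)$.

\begin{theorem}\label{thm:lower}
For any $s>0$ and $d\in\N^+$, there exists $c>0$ such that, for all $N\ge d+1$, $L\ge1$, and $B\in[3,\infty]$,
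\[
\cE(N,L,B)\ge c\Big[\Big(N^2L^2\ln\big(N\min\{L,\ln B\}\big)\Big)^{-s/d}+N^{-2L}\Big].
\]
\end{theorem}

Combining the two theorems gives the following.

\begin{corollary}\label{cor}
Let $s>0$ and $d\in\N^+$.
\begin{enumerate}[(i)]
\item If $N\ge d+N_*$, $L\ge5$, $B\ge N^\kappa$, and $\min\{L,\ln B\}\le N^A$, then
\[
\cE(N,L,B)\asymp (N^2L^2\ln N)^{-s/d}+N^{-2L},
\]
with constants depending only on $s$, $d$, and $A$.
\item Fix $L\ge5$ and let $N\to\infty$. Then $\cE(N,L,\infty)=\cO\big((N^2\ln N)^{-s/d}\big)$ if and only if $L>s/d$, and $\cE(N,L,\infty)=\cO(N^{-2s/d})$ if and only if $L\ge s/d$. The ``only if'' parts hold for every $L\ge1$.
\end{enumerate}
\end{corollary}

\subsection{Contributions and related work}

\begin{enumerate}[(i)]
\item \textbf{Exact depth.} The least depth giving the rate $(N^2\ln N)^{-s/d}$ equals $\lfloor s/d\rfloor+1$ if $s\ge4d$, and is at most $5$ otherwise. The least depth giving $N^{-2s/d}$ equals $\lceil s/d\rceil$ if $s>4d$, which answers the depth question of \cite{Yang} for H\"older classes in this range. The obstruction $N^{-2L}$ is classical \cite{Yar17,SS,PV}. What is new is that it is attained, without losing a layer or a logarithm.
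\item \textbf{Width.} Width $d+N_*$ suffices for every $s$, whereas width $d$ does not even give density \cite{HS}.
\item \textbf{Lower bound.} We bound the fat-shattering dimension of ReLU networks with a doubly logarithmic dependence on $B$ (Theorem~\ref{thm:fat}).
\item \textbf{Uniform approximation.} The median construction of \cite{LSYZ} removes a small exceptional region using $3^d$ copies of a network and $2d$ extra layers. Versions with $\cO(d)$ copies appear in \cite{Siegel,Nagler}. Theorem~\ref{thm:select} combines $d+1$ copies in a single layer.
\end{enumerate}

Table~\ref{tab} compares the upper bounds. For rates in terms of the number of nonzero parameters, Petersen and Voigtlaender \cite{PV} obtained a depth that is optimal up to a factor logarithmic in $s$.

\begin{table}[ht]
\centering\small
\caption{Uniform errors for smoothness $s$. Here ``large'' depends on $s$ and $d$.}\label{tab}
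\smallskip
\begin{tabular}{ccccc}
\toprule
paper & smoothness & width $N$ & depth $L$ & order of the error\\
\midrule
\cite{LSYZ} & $s\in\N^+$ & $\ge17s^{d+1}3^{d+2}d$ & $\ge108s^2+2d$ & $(NL/(\ln N\ln L))^{-2s/d}$\\
\cite{SYZ} & $s\le1$ & large & large & $(N^2L^2\ln N)^{-s/d}$\\
\cite{Siegel} & $s>0$ & $25d+31$ & any & $L^{-2s/d}$\\
\cite{LC} & $s\le1$ & $d+11$ & any & $L^{-2s/d}$\\
\cite{Yang} & $s>0$ & large & large & $(N^2L^2)^{-s/d}$\\
\cite{Nagler} & $s>0$ & large & large & $(N^2L^2\ln N)^{-s/d}$\\
this paper & $s>0$ & $\ge d+N_*$ & $\ge5$ & $(N^2L^2\ln N)^{-s/d}+N^{-2L}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

\subsubsection*{Scope of the results}
Some absolute lower limit on $L$ is needed in Theorem~\ref{thm:main}. For $d=1$ and $L=2$, a network has at most $(N+1)^2$ linear pieces, so alternating bumps force an error of order $N^{-2s}$. For $s<2$ this is larger than the bound of the theorem.

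When $N$ and $L$ are both large, the rate in Theorem~\ref{thm:main} is that of \cite{Nagler}, where moreover $B=1$ and the constants are polynomial in $d$. We do not track the dependence of our constants on $d$. Theorem~\ref{thm:lower} answers the question of \cite{Nagler} only in part, since the case where $L$ and $\ln B$ are both superpolynomial in $N$ stays open.

\subsubsection*{Techniques taken from earlier work}
We use local Taylor expansions and the trifling region as in \cite{LSYZ}, sawtooth functions as in \cite{Yar17}, and bit extraction as in \cite{BMM,BHLM,Yar18,SYZ}. Our construction for large depth follows the multilevel scheme of \cite{Siegel,Yang}, and controls parameters by gapped digits and rescaling as in \cite{OB,Nagler}. Storing a short dictionary of local shapes to gain a logarithm goes back to the cached functions of \cite{Yar17}. The lower bound refines the layer-by-layer count of \cite{BMM,BHLM} with an argument in the spirit of sample compression \cite{FW}.

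\medskip\noindent\textbf{Organization}: Section~\ref{sec:approx} reduces Theorem~\ref{thm:main} to three auxiliary theorems and proves Theorem~\ref{thm:lower}. Sections~\ref{sec:select} and~\ref{sec:construct} prove the auxiliary theorems, using propositions established in Section~\ref{sec:props}. Section~\ref{sec:end} lists what remains open.

\section{Approximation of smooth functions}\label{sec:approx}

\subsection{Notation}\label{sec:notation}

\begin{itemize}
\item We write $\sigma(t)=\max\{t,0\}$, $[n]=\{0,\dots,n-1\}$, and $\{t\}=t-\lfloor t\rfloor$. Floors and fractional parts of vectors are taken entrywise.
\item Let $k_s=\lceil s\rceil-1$. The norm $\|f\|_{\cH^s(E)}$ is the maximum of the sup norms of $\partial^\alpha f$ for $|\alpha|\le k_s$ and of the $(s-k_s)$-H\"older constants, in the $\ell^1$ distance, of $\partial^\alpha f$ for $|\alpha|=k_s$.
\item Unless stated otherwise, $c$, $C$, $C_i$, and the constants in $\cO(\cdot)$ depend only on $s$ and $d$. The constants in $\cO_*(\cdot)$ are absolute.
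\item ``PL'' means continuous and piecewise linear, and $I[g]$ is the PL interpolant of $g:\R\to\R$ at the integers. We put $T(t)=\operatorname{dist}(t,\Z)$ and $q=T(1-T)$, so that $I[u^2](t)=t^2+q(t)$.
\item A quantity is \emph{available at layer $l$} if it is an affine function of the outputs of the $l$-th hidden layer. It can be carried forward with two neurons per layer, or one if it is nonnegative. A PL function of it, with $n$ pieces on a bounded interval, is available at layer $l+1$ using $n$ neurons.
\item Let $\cX=[0,\frac12]^d$ and $\delta=\frac1{3(d+1)}$. For an integer $R\ge2$, the complement of the trifling region is
\[
G_R=\big\{z\in[0,1)^d:\ \{Rz_i\}\le1-\delta\text{ for all }i\big\}.
\]
The shifts of $x\in\cX$ associated with $R$ are $x^\nu=x+\frac{\nu}{(d+1)R}(1,\dots,1)\in[0,1)^d$ for $\nu=0,\dots,d$.
\end{itemize}

Three standard facts will be used repeatedly.

\begin{enumerate}
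\item[(F1)] \emph{Folding.} If $g$ is even and $1$-periodic and $b\in\N^+$, then $g(bt)=g(bT(t))$. Suppose also that $g$ is PL with $\cO_*(1)$ pieces per period, and that $R$ is a product of $l$ positive integers not exceeding $M$. Then $t\mapsto g(Rt)$ is computed on $[0,a]$, $a\ge1$, with depth $l$ and width $\cO_*(aM)$.
\item[(F2)] \emph{Digits.} Let $z\in G_R$, and let $K,b\in\N^+$ with $Kb\mid R$. Then $\{Kbz_i\}\le1-\delta/R$, since otherwise $\{Rz_i\}>1-\delta$. Hence the digit $\lfloor b\{Kz_i\}\rfloor$ and the remainder $\{Kbz_i\}$ agree with PL functions of $\{Kz_i\}$ having at most $2b$ pieces and slopes bounded by $bR/\delta$.
\item[(F3)] \emph{Ridge polynomials.} Every homogeneous polynomial of degree $e\le n$ in $(u,v)\in\R\times\R^k$ is a linear combination of the powers $(u+\ip jv)^e$ with $j\in\{0,\dots,n\}^k$. Indeed, each monomial is a multiple of a coefficient of the polynomial $j\mapsto(u+\ip jv)^e$, and Lagrange interpolation recovers these coefficients.
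\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

The first auxiliary theorem merges $d+1$ approximations, each of which may be arbitrarily wrong on its own trifling region. Let $\beta(t)$ equal $1$ if $T(t)\le\delta/2$, equal $0$ if $T(t)\ge3\delta/2$, and be linear in $T(t)$ in between. Given $R\ge2$ and $A>0$, define
\begin{equation}\label{eq:lambda}
\lambda_\nu(x)=\sigma\Big(1-\sum_{i=1}^d\beta\big(Rx_i^\nu+\tfrac\delta2\big)\Big),
\qquad
\tau_\nu(x)=-A+2A\sum_{0\le\mu<\nu}\lambda_\mu(x).
\end{equation}
These functions do not depend on the target and can be computed alongside the approximations.

\begin{theorem}\label{thm:select}
Let $F:\cX\to[-A,A]$ and $\psi_0,\dots,\psi_d:\cX\to\R$ satisfy $|\psi_\nu(x)-F(x)|\le\varepsilon$ whenever $x^\nu\in G_R$. Then
\[
\phi:=-A+\sum_{\nu=0}^d\big[\sigma(\psi_\nu-\tau_\nu)-\sigma(\psi_\nu-\tau_{\nu+1})\big]
\]
satisfies $|\phi-F|\le(d+1)\varepsilon$ on all of $\cX$.
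\end{theorem}

The other two auxiliary theorems treat bounded depth and large depth. Both rely on Theorem~\ref{thm:select}.

\begin{theorem}\label{thm:shallow}
Let $L\ge5$, let $m$ be a positive multiple of $d+1$, and put $M=m^d$. If $\|f\|_{\cH^s(\R^d)}\le1$, then there exists $\phi\in\NN(CM,L,M^C)$ with
\[
|\phi-f|\le C\big[(M^2\ln M)^{-s/d}+M^{-2L}\big]\quad\text{on }\cX,
\]
where $C$ depends only on $s$, $d$, and $L$.
\end{theorem}

\begin{theorem}\label{thm:deep}
There is an absolute constant $N_0\in\N^+$ such that the following holds. Let $M\ge2$ be a power of two and $\ell\in\N^+$. If $\|f\|_{\cH^s(\R^d)}\le1$, then there exists $\phi\in\NN(d+N_0M,C\ell,M)$ with
\[
|\phi-f|\le C(M^2\ell^2\ln M)^{-s/d}\quad\text{on }\cX.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Whitney's extension theorem \cite[Chapter VI]{Stein}, a function in $\cH^s([0,1]^d)$ extends to $\R^d$ with its norm multiplied by at most $C$. After a dilation and a normalization, it suffices to approximate on $\cX$ a function in the unit ball of $\cH^s(\R^d)$.

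Set $N_*=2N_0$, and let $L_1$ be an integer at least as large as the constant $C$ of Theorem~\ref{thm:deep}. If $L\ge L_1$, apply that theorem with $\ell=\lfloor L/L_1\rfloor$ and with $M$ the largest power of two not exceeding $(N-d)/N_0$. Then $M\ge2$, $M\asymp N$, and $\ell\asymp L$, which gives the claim.

If $5\le L<L_1$, the constant $C$ of Theorem~\ref{thm:shallow} is bounded in terms of $s$ and $d$. Take the largest multiple $m$ of $d+1$ with $Cm^d\le N$. If $m>0$, then $M\asymp N$, and $M^{-2L}=\cO(N^{-2L})$ because $L$ is bounded. If $m=0$, then $N$ and $L$ are both bounded and $\phi=0$ suffices.
\end{proof}

\subsection{Optimality of Theorem~\ref{thm:main}}

We say that a class shatters $x_1,\dots,x_n$ \emph{with margin $\gamma$} if, for every $y\in\{\pm1\}^n$, it contains a function $\phi$ with $y_j\phi(x_j)\ge\gamma$ for all $j$.

\begin{theorem}\label{thm:fat}
Let $N\ge d+1$, $L\ge1$, $B\in[3,\infty]$, and $b\ge2$. If $\NN(N,L,B)$ shatters $n$ points of $[0,1]^d$ with margin $(NL)^{-b}$, then
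\[
n=\cO_*\Big((\ln b)\,N^2L^2\ln\big(N\min\{L,\ln B\}\big)\Big).
\]
\end{theorem}

The count in \cite{BHLM} pays for a factor $\ln L$ at every layer for two reasons. There are about $L$ times more points than parameters, and the polynomials involved have degree about $L$. The next lemma removes the first loss. A Taylor expansion in the parameters then reduces the second.

A \emph{query scheme} on $\R^W$ runs for $U$ rounds. In each round it asks $N$ questions of the form ``$P(\theta)>0$?'', where the polynomials $P$ have degree at most $p$ and are determined by the scheme's own answers in earlier rounds. The \emph{record} of a family of schemes at $\theta$ is the list of all their answers. We use two classical bounds for polynomials of degree at most $p\ge1$ in $W$ variables.
\begin{itemize}
\item Any $k\ge W$ of them produce at most $2(2ekp/W)^W$ answer vectors \cite{Warren}, \cite[Lemma 17]{BHLM}.
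\item The common real zero set of any number of them has at most $p(2p-1)^{W-1}\le(2p)^W$ connected components \cite{Milnor}.
\end{itemize}

\begin{lemma}\label{lem:compress}
A family of $n\ge W$ query schemes has at most
\[
(en/W)^W\,(4eNp)^{WU}\,(eNU)^W\,(2p)^W
\]
distinct records as $\theta$ ranges over $\R^W$.
\end{lemma}

\begin{proof}
Consider first exactly $W$ schemes. Given the answers so far, the next round involves $WN$ fixed polynomials, so it has at most $2(2eNp)^W$ outcomes. Hence $W$ schemes have at most $(4eNp)^{WU}$ records. We reduce the general case to this one with a perturbation argument familiar from real algebraic geometry \cite{Warren}.

A \emph{node} $v$ consists of a scheme, a round, that scheme's earlier answers, and a position in $[N]$. It determines a polynomial $P_v$. Choose one witness $\theta$ for each record, and let $\eta>0$ be smaller than every positive value of a $P_v$ at a witness. Choose levels $0<a_v<b_v<\eta$ so that no $\theta$ satisfies $P_v(\theta)\in\{a_v,b_v\}$ for $W+1$ distinct nodes. Almost every choice works, because the image of a polynomial map $\R^W\to\R^{W+1}$ has measure zero.

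For a record $\omega$, let $S_\omega$ be the closed set defined by one inequality for each node that $\omega$ visits:
\[
P_v\ge b_v\ \text{ if the answer is yes},\qquad P_v\le a_v\ \text{ if the answer is no}.
\]
The set $S_\omega$ contains the witness of $\omega$. Two different records give opposite answers at a common node, so the sets $S_\omega$ are pairwise disjoint.

Pick $\theta^*\in S_\omega$ at which as many inequalities as possible are equalities. By the choice of levels, there are at most $W$ such equalities. Let $Z$ be the connected component of their solution set that contains $\theta^*$. By maximality, all other inequalities are strict at each point of $Z\cap S_\omega$. Thus $Z\cap S_\omega$ is open and closed in $Z$, so $Z\subseteq S_\omega$. In particular, $Z$ determines $\omega$.

It remains to count the possible $Z$. Choose $W$ schemes containing the nodes of the equalities, then the record of these $W$ schemes, then at most $W$ of the $WNU$ nodes which that record visits, and finally a component. These four choices account for the four factors.
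\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
Pad every network to width exactly $N$ and depth exactly $L$. It then has $W\le4N^2L$ parameters $\theta$. If $\ln B\ge L$, the claim follows from the VC-dimension bound $\cO_*(WL\ln W)$ of \cite{BHLM}. So assume $\ln B<L$ and $n\ge W$, and put
\[
\gamma=(NL)^{-b},\qquad \Lambda=(N+1)(B+1),\qquad p=\big\lfloor3\log_2\Lambda+L^{-1}\log_2(1/\gamma)\big\rfloor+1 .
\]
Cover $[-B,B]^W$ by at most $(2^{L+1}B)^W$ cubes $\|\theta-\theta_0\|_\infty\le2^{-L}$ with centers $\theta_0\in[-B,B]^W$. Fix one cube and one input $x\in[0,1]^d$.

\step{1}{Lower the degree.}
Assign a mask $\chi\in\{0,1\}$ to each hidden neuron and replace its activation $\sigma(t)$ by $\chi t$. Each pre-activation, and the output, becomes a polynomial $P(\theta)$ that depends only on the masks of earlier layers. We have $|P|\le\Lambda^{L+1}$ for complex $\theta$ with $\|\theta\|_\infty\le B+1$. Let $\widetilde P$ be the Taylor polynomial of $P$ of degree $p$ at $\theta_0$. For $\theta$ in the cube, Cauchy's estimates for $t\mapsto P(\theta_0+t(\theta-\theta_0))$ on $|t|\le2^L$ give
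\[
|P(\theta)-\widetilde P(\theta)|\le\Lambda^{L+1}\sum_{k>p}2^{-kL}\le\Lambda^{L+1}2^{-pL}=:\eta .
\]

\step{2}{Simulate the network by a query scheme.}
In round $l\le L$, ask whether $\widetilde P>0$ for the $N$ pre-activations of layer $l$, and use the answers as the masks of that layer. In round $L+1$, ask the same question for the output. If a mask disagrees with the sign of $P$, then $|P|\le\eta$. Hence $|\chi P-\sigma(P)|\le\eta$ at every neuron.

Let $e_l$ be the largest difference between the masked and the true pre-activations in layer $l$, the output being layer $L+1$. Then $e_1=0$ and $e_{l+1}\le NB(e_l+\eta)$, so $e_{l+1}+\eta\le\Lambda(e_l+\eta)$. The last polynomial queried therefore differs from the true output by at most
\[
e_{L+1}+\eta\le\Lambda^L\eta\le\Lambda^{3L}2^{-pL}<\gamma .
\]
So the last answer gives the sign of the true output whenever that output has absolute value at least $\gamma$.

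\step{3}{Count.}
On each cube, apply Lemma~\ref{lem:compress} with $U=L+1$ to the schemes of the $n$ shattered points. This gives
\[
2^n\le\Big[2^{L+1}B\cdot\frac{en}W\cdot(4eNp)^{L+1}\cdot eN(L+1)\cdot2p\Big]^W .
\]
Since $\ln B<L$ and $\log_2(et)\le t/2+2$ for $t>0$, we obtain $n/W=\cO_*(L\ln(Np))$. The estimate $p=\cO_*(bN\ln B)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $V=N^2L^2\ln(N\min\{L,\ln B\})\le(NL)^3$ and $K=\lceil(AV)^{1/d}\rceil$, where $A\ge3$ is chosen below. Let $x_j$ be the centers of the $K^d$ cubes of side $1/K$ in $[0,1]^d$. Fix a smooth $g$ supported in $(-\frac12,\frac12)^d$ with $g(0)=1$. For a small $c_1=c_1(s,d)>0$, all the functions
\[
2c_1K^{-s}\sum_jy_j\,g\big(K(x-x_j)\big),\qquad y_j=\pm1,
\]
lie in the unit ball of $\cH^s$. If $\cE(N,L,B)<c_1K^{-s}$, the points $x_j$ are therefore shattered with margin $c_1K^{-s}$. This margin is at least $(NL)^{-b}$ with $b=C\ln A$. Theorem~\ref{thm:fat} then yields $A=\cO_*(\ln(C\ln A))$, which fails for a large $A=A(s,d)$. Hence $\cE(N,L,B)\ge cV^{-s/d}$.

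For the second term we recall the argument of \cite{Yar17,SS}. Along an edge of the cube, a network has at most $(N+1)^L$ linear pieces. It is thus affine on an interval of length at least $(N+1)^{-L}$, where its distance from $t^2$ is at least $\frac18(N+1)^{-2L}$. Testing with a multiple of $x_1^2$ gives $\cE(N,L,B)\ge c(2/3)^{2L}N^{-2L}$. This suffices when $L$ is bounded in terms of $s$ and $d$. For larger $L$ we have $N^{-2L}\le(NL)^{-3s/d}\le V^{-s/d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:select}}\label{sec:select}

The idea is to make $\psi_\nu$ responsible for the interval $[\tau_\nu,\tau_{\nu+1}]$ of values. This interval collapses to a point wherever $\psi_\nu$ is unreliable.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Fix $x\in\cX$. If $x^\nu\notin G_R$, then $\{Rx^\nu_i\}>1-\delta$ for some $i$, so $\beta(Rx_i^\nu+\delta/2)=1$ and $\lambda_\nu=0$. In that case $\tau_\nu=\tau_{\nu+1}$, and the $\nu$-th summand of $\phi$ vanishes whatever $\psi_\nu$ is. If $x^\nu\in G_R$, we use that the summand is a $1$-Lipschitz function of $\psi_\nu$. Consequently, replacing every $\psi_\nu$ by $F$ changes $\phi$ by at most $(d+1)\varepsilon$. After this replacement the sum telescopes, and $\phi$ becomes
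\[
-A+\sigma(F+A)-\sigma(F-\tau_{d+1})=F-\sigma(F-\tau_{d+1}).
\]
The set $\{\beta>0\}$ is an open arc of length $1/(d+1)$ in $\R/\Z$. So for each coordinate $i$, at most one $\nu$ has $\beta(Rx_i^\nu+\delta/2)>0$. There are $d$ coordinates and $d+1$ shifts, hence $\lambda_\nu=1$ for some $\nu$. Therefore $\tau_{d+1}\ge A\ge F$, and the last expression equals $F$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:shallow} and~\ref{thm:deep}}\label{sec:construct}

\subsection{Proof sketch}\label{sec:sketch}

To reach the error $M^{-2L}$, every one of the $L$ layers must multiply the number of linear pieces along a line by about $M$. No layer can be devoted solely to a lookup, a product, or the removal of the trifling region. We arrange the layers as follows.
\begin{enumerate}[(i)]
\item Layers $1,\dots,L-2$ extract digits of the input and, in parallel, look up the digits of a local Taylor polynomial.
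\item Layer $L-1$ performs all multiplications at once. It leaves an interpolation error of order $M^{-2(L-1)}$ whose shape is known explicitly.
\item Layer $L$ applies Theorem~\ref{thm:select} and, in parallel, cancels that error to relative accuracy $M^{-2}$.
\end{enumerate}

The tool for (ii) is the first proposition. In all four propositions, $M\ge2$ is an integer.

\begin{proposition}\label{prop:poly}
Let $P(v,u)$ be a polynomial of degree at most $n$ on $\R^k\times\R$, with coefficients bounded by $a\ge1$. There exists $\phi\in\NN(CM,1,M^C)$, with $C=C(k,n,a)$, such that
\[
\phi(v,u)=I[P(v,\cdot)](u)\quad\text{for all } v\in[M]^k \text{ and } |u|\le aM .
\]
In particular, polynomials in $v$ alone are evaluated exactly on $[M]^k$.
\end{proposition}

The factor $\ln M$ comes from describing each Taylor remainder by a single digit.

\begin{proposition}\label{prop:dict}
There exists $\Gamma\in\NN(M,1,M^C)$, with inputs $(w,y)\in\R\times\R^d$, such that for each $g$ in the unit ball of $\cH^s([0,1]^d)$ some $w\in[M]$ satisfies
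\[
|\Gamma(w,y)-g(y)|\le C(\ln M)^{-s/d}\quad\text{for all }y\in[0,1]^d .
\]
If $M<d$, one may take $\Gamma=0$.
\end{proposition}

At large depth it is convenient to track depth and parameter size together. If the affine maps of a network of depth $l$ have parameters bounded by $\Lambda_0,\dots,\Lambda_l\ge1$, we say that it has \emph{cost} $l+\sum_i\log_M\Lambda_i$. For networks of width at most $M^C$, the cost of a composition exceeds the sum of the two costs by $\cO(1)$.

\begin{proposition}\label{prop:table}
\begin{enumerate}[(i)]
\item Let $\xi:[M]^2\to[0,M]$. If $i\in[M]$ is available at layer $l$ and $j\in[M]$ at layer $l+1$, then $\xi(i,j)$ is available at layer $l+2$, using width $\cO_*(M)$ and parameters $M^{\cO_*(1)}$.
\item If $M$ and $k\ge1$ are powers of two, then any map $\xi:[M^2k^2]\to[M]$ is computed by a network of width $\cO_*(M)$ and cost $\cO_*(k)$.
\end{enumerate}
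\end{proposition}

\begin{proposition}\label{prop:product}
For any $n\in\N^+$, there is a network of width $\cO_*(M)$ and cost $\cO_*(n)$ that maps $[-1,1]^2$ into $[-1,1]$ and approximates the product of its inputs within $M^{-2n}$.
\end{proposition}

The last two propositions are variants of known constructions \cite{Yar17,LSYZ,SYZ,Nagler}. We prove them because we need absolute constants in the width.

\subsection{Constructive proof of Theorem~\ref{thm:shallow}}

\begin{proof}
In this proof, constants may also depend on $L$. We use $\cO(1)$ sub-networks, each of width $\cO(M)$ and with parameters $M^{\cO(1)}$, so only the depth and the error need attention. Put
\[
K=m^2,\qquad R=M^{L-2},\qquad h=M^{-(L-1)},\qquad \varepsilon=(M^2\ln M)^{-s/d}+M^{-2L}.
\]
Then $K^d=M^2$ and $K\mid R$. In Steps 1--3 we fix $\nu$, write $z=x^\nu$, define the translate $f_\nu$ by $f_\nu(z)=f(x)$, and assume $z\in G_R$.

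\step{1}{Describe $f$ on each cube by $\cO(1)$ digits.}
Divide $[0,1)^d$ into half-open cubes $Q$ of side $1/K$, with lower corners $z_Q$. Expand the Taylor polynomial of $f_\nu$ of degree $k_s$ at $z_Q$ in the monomials $z^\alpha$. Its coefficients lie in an interval $(-C_1,C_1)$. Round each of them, with error $\cO(K^{-s})$, to a number of the form
\begin{equation}\label{eq:round}
-C_1+2C_1\sum_{t=1}^{\lceil2s/d\rceil}v_tM^{-t},\qquad v_t\in[M],
\end{equation}
and call the resulting polynomial $p_Q$. By Taylor's theorem, the function $y\mapsto K^s(f_\nu-p_Q)(z_Q+y/K)$ has norm at most $C_2$ in $\cH^s([0,1]^d)$. Proposition~\ref{prop:dict} gives $w_Q\in[M]$ with
\begin{equation}\label{eq:local}
f_\nu(z)=p_Q(z)+C_2K^{-s}\,\Gamma(w_Q,\{Kz\})+\cO(\varepsilon)\quad\text{for }z\in Q .
\end{equation}

\step{2}{Extract all digits by layer $L-2$.}
By (F2), the first base-$m$ digits of $z_1,\dots,z_d$ are available at layer $1$. Together they form an integer $i\in[M]$. The second digits form an integer $j\in[M]$, available at layer $2$ along with $\{Kz\}$. The pair $(i,j)$ identifies the cube $Q$ containing $z$. By Proposition~\ref{prop:table}(i), the number $w_Q$ and all the digits in \eqref{eq:round} are available at layer $3\le L-2$.

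In parallel, (F2) gives the first $L-2$ base-$M$ digits of each coordinate. Thus these digits, the point $\bar z=\lfloor Rz\rfloor/R\in Q$, and $r=z-\bar z\in[0,1/R)^d$ are available at layer $L-2$.

\step{3}{Evaluate at layer $L-1$.}
Let $\cA=\{1\}\times\{0,1,2,3\}^{d-1}$. By (F3), there are homogeneous constant-coefficient differential operators $D_{e,a}$ of order $e$ such that
\[
\sum_{|\alpha|=e}\frac{r^\alpha}{\alpha!}\,\partial^\alpha=\sum_{a\in\cA}\ip ar^e\,D_{e,a}\qquad\text{for }e=1,2,3 .
\]
Put $u_a=\ip ar/h\in[0,3dM]$. Since $R^{-4}\le M^{-2L}$, expanding $p_Q$ at $\bar z$ gives
\begin{equation}\label{eq:expand}
p_Q(z)=p_Q(\bar z)+\sum_{e=1}^3\sum_{a\in\cA}h^eD_{e,a}p_Q(\bar z)\,u_a^e+\cO(\varepsilon).
\end{equation}
The numbers $p_Q(\bar z)$ and $D_{e,a}p_Q(\bar z)$ are polynomials in the $\cO(1)$ digits from Step 2. These polynomials have bounded degree and coefficients, and they are the same for every $Q$. By Propositions~\ref{prop:poly} and~\ref{prop:dict}, there is a quantity $\psi_\nu$, available at layer $L-1$, which for $z\in G_R$ equals
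\[
p_Q(\bar z)+\sum_{e=1}^3\sum_{a\in\cA}h^eD_{e,a}p_Q(\bar z)\,I[u^e](u_a)+C_2K^{-s}\,\Gamma(w_Q,\{Kz\}).
\]

The interpolation error $I[u^e](u_a)-u_a^e$ is $0$ for $e=1$, is $q(u_a)$ for $e=2$, and is $\cO(M)$ for $e=3$. The last case contributes $\cO(h^3M)=\cO(M^{-2L})$. Moreover, since $d+1$ divides $M$,
\[
u_a-\frac{\ip ax}h=\frac{\nu M}{d+1}\sum_{i=1}^d a_i-M\ip a{\lfloor Rz\rfloor}\in\Z .
\]
So $q(u_a)=q(\ip ax/h)$, which does not depend on $\nu$. With \eqref{eq:local} and \eqref{eq:expand} we get
\begin{equation}\label{eq:psi}
\psi_\nu(x)=f(x)+h^2\sum_{a\in\cA}D_{2,a}p_Q(\bar z)\,q\big(\ip ax/h\big)+\cO(\varepsilon)\quad\text{whenever }x^\nu\in G_R .
\end{equation}

\step{4}{Remove the trifling region at layer $L$.}
By (F1), the values of $\beta$ in \eqref{eq:lambda} are available at layer $L-2$, so all $\tau_\nu$ are available at layer $L-1$. If $s<4d$, then $h^2\le M^{-8}=\cO(\varepsilon)$, and Theorem~\ref{thm:select} with $F=f$ finishes the proof.

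From now on let $s\ge4d$, so that $k_s\ge3$ and $s-2\ge2d$. The functions $H_a=D_{2,a}f$ are bounded and Lipschitz, and
\[
|D_{2,a}p_Q(\bar z)-H_a(x)|=\cO(K^{2-s}+R^{-1})=\cO(M^{-2}).
\]
Define
\[
E(x)=\sum_{a\in\cA}H_a(x)\,q\big(\ip ax/h\big).
\]
Since $h^2M^{-2}=M^{-2L}$, equation \eqref{eq:psi} lets us apply Theorem~\ref{thm:select} with $F=f+h^2E$. We obtain $\phi_1$, available at layer $L$, such that
\begin{equation}\label{eq:phi1}
\phi_1=f+h^2E+\cO(\varepsilon)\quad\text{on }\cX .
\end{equation}

\step{5}{Cancel the term $h^2E$, also at layer $L$.}
We first approximate $H_a$ uniformly by layer $4$. Use $R'=M^2$ in place of $R$, with its own shifts $z=x^\nu$, and suppose $z\in G_{R'}$. On each cube $Q'$ of side $1/m$, take the Taylor polynomial of the corresponding translate of $f$, rounded as in \eqref{eq:round}, and call it $p_{Q'}$. Its digits depend only on the integer formed by the first base-$m$ digits of $z$. They are therefore PL functions of a quantity available at layer $1$, and so are available at layer $2$. The base-$M$ digits of $\bar z'=\lfloor R'z\rfloor/R'$ are available at layer $2$ as well.

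By Proposition~\ref{prop:poly}, $D_{2,a}p_{Q'}(\bar z')$ is available at layer $3$. It differs from $H_a(x)$ by $\cO(m^{2-s}+M^{-2})=\cO(M^{-2})$. The functions $\tau_\nu$ associated with $R'$ are also available at layer $3$. Theorem~\ref{thm:select} now gives $\widetilde H_a$, available at layer $4\le L-1$, with $|\widetilde H_a-H_a|=\cO(M^{-2})$ on $\cX$.

By (F1), $\rho_a=T(M^{L-1}\ip ax)$ is available at layer $L-1$, exactly and for every $x\in\cX$. We have
\[
E=\sum_{a\in\cA}\widetilde H_a\,\rho_a(1-\rho_a)+\cO(M^{-2}).
\]
By (F3), each summand is a sum of fixed univariate polynomials in the bounded quantities $\rho_a+j\widetilde H_a$, $j=0,1,2,3$. Replace these polynomials by their PL interpolants with mesh $1/M$. This gives $\phi_2$, available at layer $L$, with $|\phi_2-E|=\cO(M^{-2})$. By \eqref{eq:phi1}, the function $\phi=\phi_1-h^2\phi_2$ satisfies $|\phi-f|=\cO(\varepsilon)$ on $\cX$.
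\end{proof}

\subsection{Constructive proof of Theorem~\ref{thm:deep}}

\begin{proof}
Put $\varepsilon=(M^2\ell^2\ln M)^{-s/d}$ and
\[
\ell_0=\log_2(2\ell),\qquad j_0=\big\lfloor\tfrac2d\log_2M\big\rfloor,\qquad J=\big\lfloor\tfrac2d\log_2(M\ell)\big\rfloor,\qquad R=2^{J+1}.
\]
There are $\cO(\ell_0)$ levels $j_0\le j\le J$. As before, fix $\nu$, write $z=x^\nu$ and $f_\nu(z)=f(x)$, and assume $z\in G_R$ in Steps 1 and 2.

\step{1}{Expand $f$ over dyadic levels.}
For a dyadic cube $Q$ of side $2^{-j}$ with parent $Q'$, define recursively
\[
p_Q(z)=p_{Q'}(z)+2^{-js}\sum_{|\alpha|\le k_s}n_{Q,\alpha}\,y^\alpha,\qquad y=2^j(z-z_Q),
\]
where $p_{Q'}=0$ if $j=j_0$. The integers $n_{Q,\alpha}$ are chosen so that, in the variable $y$, the coefficients of $p_Q$ are within $2^{-js}$ of those of the Taylor polynomial of $f_\nu$ at $z_Q$. Then $2^{js}(f_\nu-p_Q)$, as a function of $y$, has norm at most $C_3$ in $\cH^s([0,1]^d)$.

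For $j>j_0$ it follows that $p_Q-p_{Q'}=\cO(2^{-js})$ on $Q$. By equivalence of norms on polynomials, $n_{Q,\alpha}=\cO(1)$. For $j=j_0$ we have $n_{Q,\alpha}=\cO(2^{j_0s})=\cO(M^{2s/d})$. In both cases $2^{-js}n_{Q,\alpha}=\cO(1)$, and $n_{Q,\alpha}$ is described, after adding a fixed offset, by $\cO(1)$ base-$M$ digits.

Let $Q_j$ be the cube of level $j$ containing $z$. Proposition~\ref{prop:dict}, applied at level $J$, gives digits $w_Q\in[M]$ such that
\begin{equation}\label{eq:multi}
f(x)=\sum_{j=j_0}^J\sum_{|\alpha|\le k_s}2^{-js}n_{Q_j,\alpha}\{2^jz\}^\alpha+C_32^{-Js}\,\Gamma\big(w_{Q_J},\{2^Jz\}\big)+\cO(\varepsilon).
\end{equation}

\step{2}{Compute the terms one after another.}
Keep $x$ in $d$ neurons throughout. For $j\le J+1$, the number $2^j$ is a product of $\cO(\ell_0)$ powers of two not exceeding $M$. By (F2), any one value $\{2^jz_i\}$ can be computed from $x$ with width $\cO_*(M)$, depth $\cO(\ell_0)$, and parameters $(M\ell)^{\cO(1)}$, hence with cost $\cO(\ell_0^2)$. We recompute such a value whenever it is needed.

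For a term of the double sum, first accumulate the label
\[
\sum_{i=1}^d2^{j(i-1)}\lfloor2^jz_i\rfloor\in[2^{jd}]
\]
of $Q_j$, one coordinate at a time. Next retrieve the digits of $n_{Q_j,\alpha}$ one at a time by Proposition~\ref{prop:table}(ii), and accumulate $2^{-js}n_{Q_j,\alpha}$. Here we use the least power of two $k_j\ge1$ with $M^2k_j^2\ge2^{jd}$. Since $k_j\le1+2\ell\,2^{(j-J)d/2}$, we have $\sum_jk_j=\cO(\ell)$.

Now scale the coefficient into $[-1,1]$ and multiply it successively by the $|\alpha|$ factors of the monomial. By Proposition~\ref{prop:product} with $n=\cO(\ell_0)$, the term is obtained within $\varepsilon/\ell_0$. Add it to a running sum.

The term containing $\Gamma$ is absent if $M<d$. Otherwise we retrieve $w_{Q_J}$ in the same way and store the $d\le M$ numbers $\{2^Jz_i\}$. Altogether we obtain $\psi_\nu$ with $|\psi_\nu-f|=\cO(\varepsilon)$ whenever $x^\nu\in G_R$, at cost $\cO(\ell+\ell_0^3)=\cO(\ell)$.

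\step{3}{Remove the trifling region and rescale.}
For $\nu=0,\dots,d$ in turn, compute $\psi_\nu$, compute $\lambda_\nu$ by (F1) one coordinate at a time, and update $\tau_\nu$ and the sum in Theorem~\ref{thm:select}. The result approximates $f$ within $\cO(\varepsilon)$ on $\cX$. Apart from $x$ and the inputs of $\Gamma$, only $\cO_*(1)$ numbers are stored at any time. So the width is $d+\cO_*(M)$ and the cost is $\cO(\ell)$.

Let $\Lambda_0,\dots,\Lambda_l$ be the parameter bounds of the affine maps of this network. Divide the $i$-th weight matrix by $\Lambda_i$ and the $i$-th bias by $\Lambda_0\cdots\Lambda_i$. All parameters are now at most $1$ in absolute value, and by homogeneity of $\sigma$ the output is divided by $\prod_i\Lambda_i$. Restore it with $\lceil\sum_i\log_M\Lambda_i\rceil$ further layers $t\mapsto\mu\sigma(t)-\mu\sigma(-t)$, where $1\le\mu\le M$. The final network has depth $\cO(\ell)$ and parameters bounded by $M$.
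\end{proof}

\section{Proofs of Propositions in Section~\ref{sec:sketch}}\label{sec:props}

\subsection{Proof of Proposition~\ref{prop:poly} for polynomials in digits}

By (F3), we can write
\[
P(v,u)=\sum_{j\in\{0,\dots,n\}^k}P_j(u+\ip jv),
\]
where the $P_j$ are univariate polynomials of degree at most $n$ with coefficients bounded by $C$. For $v\in[M]^k$, each $\ip jv$ is an integer, and $I$ commutes with integer translations. Hence
\[
I[P(v,\cdot)](u)=\sum_jI[P_j]\big(u+\ip jv\big).
\]
Each argument lies in $[-(a+kn)M,(a+kn)M]$. On this interval $I[P_j]$ has at most $CM$ pieces, with values and slopes bounded by $M^C$. So the right-hand side is implemented by one hidden layer. \qed

\subsection{Proof of Proposition~\ref{prop:dict} for the dictionary}

For $M$ below any constant depending on $s$ and $d$, the choice $\Gamma=0$ works. So let $M$ be large. By \cite{KT}, the unit ball of $\cH^s([0,1]^d)$ contains an $\eta$-net in the sup norm with at most $\exp(C\eta^{-d/s})$ elements, for any $\eta\in(0,1]$. Taking $\eta=C_4(\ln M)^{-s/d}$ gives a net $\{g_w:w\in[M']\}$ with $M'\le\sqrt M$.

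Extend each $g_w$ to be even and $2$-periodic in every variable. The extension is H\"older continuous with exponent $\min\{s,1\}$ and constant $\cO(1)$. By Jackson's theorem, it is within $\eta$ of a sum
\[
\sum_{a\in\Z^d,\ \|a\|_\infty\le n}\gamma_{w,a}\cos\big(\pi\ip ay\big),
\qquad n=\cO\big(\eta^{-1/\min\{s,1\}}\big),\quad|\gamma_{w,a}|\le2 .
\]
Let $\zeta$ be a PL interpolant of $\cos(\pi t)$ on $[-dn,dn]$ with error at most $\eta(2n+1)^{-d}$. It needs only $(\ln M)^{\cO(1)}$ pieces. The intervals $3dnw+[-dn,dn]$ are disjoint, so for each $a$ there is a PL function $\Gamma_a$, linear in the gaps, with
\[
\Gamma_a(3dnw+t)=\gamma_{w,a}\,\zeta(t)\quad\text{for }w\in[M']\text{ and }|t|\le dn .
\]
Set $\Gamma(w,y)=\sum_a\Gamma_a(3dnw+\ip ay)$. Then $|\Gamma(w,\cdot)-g_w|\le3\eta$ on $[0,1]^d$. This function is implemented by one hidden layer with at most $\sqrt M(\ln M)^{\cO(1)}\le M$ neurons and parameters bounded by $M^C$. \qed

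\subsection{Proof of Proposition~\ref{prop:table} for point fitting}

(i) Every function of $i\in[M]$ is an affine combination of the $M$ neurons $\sigma(i-i')$, $i'\in[M]$. So all the numbers $a_{j'}=\xi(i,j')$ and $t_{j'}=M(j-j')$, for $j'\in[M]$, are available at layer $l+1$. For $a\ge0$ we have $\sigma(t+a)-2\sigma(t)+\sigma(t-a)=\sigma(a-|t|)$. Therefore
\[
\xi(i,j)=\sum_{j'\in[M]}\big[\sigma(t_{j'}+a_{j'})-2\sigma(t_{j'})+\sigma(t_{j'}-a_{j'})\big].
\]

(ii) Write the input as $\iota=((iM+j)k+t)k+u$, with $i,j\in[M]$ and $t,u\in[k]$, and regard $\xi$ as a function of $(i,j,t,u)$. Apply (F2) in dimension one to $\iota/R$, with $R=M^2k^2$ and the successive bases $M,M,2,\dots,2$. This yields $i,j,t,u$ at cost $\cO_*(\log_2^2(2k))=\cO_*(k)$. Define
\[
\theta(i,j,t)=\sum_{u'\in[k]}2\,\xi(i,j,t,u')\,(2M)^{-u'-1}\in[0,1).
\]
For $t'=0,\dots,k-1$ in turn, compute $\theta(i,j,t')$ by (i) and add $\sigma(\theta(i,j,t')-|t-t'|)$ to a running sum. The total is $\theta_0:=\theta(i,j,t)$.

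Let $S$ be the PL function that equals $v$ on $[2v,2v+1]$ for each $v\in[M]$ and is linear in the gaps. The recursion
\[
v_{u'}=S(2M\theta_{u'}),\qquad\theta_{u'+1}=2M\theta_{u'}-2v_{u'}
\]
produces $v_{u'}=\xi(i,j,t,u')$ for $u'=0,\dots,k-1$. Summing $\sigma(v_{u'}-M|u-u'|)$ gives $\xi(i,j,t,u)$. In both loops, we store the counter $t-t'$ or $u-u'$ and decrease it by one per round. Each of the $2k$ rounds then has width $\cO_*(M)$, depth $\cO_*(1)$, and parameters $M^{\cO_*(1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:product} for products}

Let $q_M$ be the PL interpolant of $q$ on $\Z/M$. Then $q(t)-q_M(t)=M^{-2}q(Mt)$, and iterating gives
\[
t^2=t-q(t)=t-\sum_{l=0}^{n-1}M^{-2l}q_M(M^lt)-M^{-2n}q(M^nt)\quad\text{for }t\in[0,1].
\]
Both $q_M(M^lt)$ and $T(M^{l+1}t)$ are PL functions of $T(M^lt)$, with $\cO_*(M)$ pieces and slopes bounded by $M$. Dropping the last term approximates $t^2$ within $M^{-2n}/4$, with width $\cO_*(M)$ and cost $\cO_*(n)$. Apply this to the two squares in $ab=|\frac{a+b}2|^2-|\frac{a-b}2|^2$, and clip the result to $[-1,1]$. \qed

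\section{Conclusions}\label{sec:end}

For $L\ge5$ and $N\ge d+N_*$, ReLU networks approximate the H\"older ball with error $\cO\big((N^2L^2\ln N)^{-s/d}+N^{-2L}\big)$. This order cannot be improved if either the depth or the logarithm of the parameter bound is polynomial in the width. At fixed depth $L\ge5$, additional smoothness improves the rate exactly up to $s=dL$.

Three questions remain: the exact order for $L\le4$, the least admissible value of $N_*$, and whether the first term stays optimal when $L$ and $\ln B$ are both superpolynomial in $N$. For the last one, Lemma~\ref{lem:compress} shows that the only loss left in the counting argument comes from the degree of the network as a polynomial in its parameters.

\end{document}
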